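# Simplicial depth contours of symmetric log-concave distributions in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine invariant depth reproduces the contours of an elliptic model for reasons of symmetry alone. We show that in high dimension the population simplicial depth also follows the density of many nonelliptic models. For every centrally symmetric log-concave density on $R^p$, each depth region of probability greater than $2^{-p}$ contains an explicit convex body whose volume radius agrees with its own up to a factor $1+O(p^{-1/22})$. If the density is a function of a norm, that body is a ball of the norm, and the depth regions of fixed probability content have asymptotically minimal volume radius. Under a roundness condition on the norm and a spread condition on the radius, depth and density regions of equal content differ by a set of vanishing probability. This covers the densities proportional to $\exp(-\sum|x_j|^q)$ for every fixed $q\ge1$. For these densities, half-space depth fails both of the last two properties unless $q=2$.

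*Key words and phrases.* Contour, convexity, data depth, high dimension, log-concave distribution, minimum volume region, random simplex.

## 1. Introduction

The simplicial depth of Liu (1990) is the probability $D(x)$ that a point $x\in R^p$ is covered by the simplex spanned by $p+1$ independent observations. Its contours are meant to display the shape of a distribution. He and Wang (1997) asked that depth contours follow the contours of the model, and gave conditions for their convergence when the model is elliptic. Simplicial depth was the exception to their convexity condition, because its sample regions need not be convex.

In the elliptic case, affine invariance dictates the shape of the limit. Two questions remain for other models. Are the limiting regions convex when the density is well behaved? Do they have anything to do with the contours of the density?

Much more is known for half-space depth. Its regions are always convex and are the floating bodies of convex geometry [Nagy, Schütt and Werner (2019)]. For $\ell_q$-symmetric densities its contours agree with those of the density only if $q=2$ [Dutta, Ghosh and Chaudhuri (2011)]. For log-concave laws in high dimension it is governed by the Cramér transform [Brazitikos and Chasapis (2024), Pafis (2026)]. For simplicial depth there are exact formulas at the normal model [Kabluchko and Zaporozhets (2020)], but much of the theory is confined to the plane, as Nagy, Wendler and Jentsch (2026) point out. We know of no description of its contours for a broad class of nonelliptic distributions.

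We give such a description, as $p\to\infty$, for all centrally symmetric log-concave densities $f$. Take the center to be the origin, let $\Sigma$ be the covariance matrix, and put

$$G(x)=\Big(\frac{\det\Sigma}{p!}\Big)^{1/2}\,\sup_{t>0}\ t^p f\big((1+t)x\big).\tag{1.1}$$

The upper level sets of $G$ are convex. Theorem 1 shows that, apart from the innermost levels, a level set of $D$ contains a slightly shrunken level set of $G$ and has asymptotically the same volume radius. By volume radius we mean the radius of the Euclidean ball of equal volume.

When $f$ is a function of a norm, so is $G$, and simplicial depth recovers the shape of the model in this sense whatever the norm may be. Theorem 2 sharpens the approximation for norms that satisfy a roundness condition. For every fixed $\ell_q$ norm with $1\le q<\infty$, the relative error in most directions is $O(p^{-1}\log^2p)$. This is fine enough to order observations within a shell of relative width $p^{-1/2}$, which is where the data lie in the standard models.

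The mechanism is a version of the familiar single big jump principle of large deviations. Roughly, the cheapest way for a random simplex to cover $x$ is to place one vertex near a point $(1+t)x$ and leave the other $p$ vertices typical. The depth therefore reads off the density along the ray through $x$. Convex bodies built from the values of a log-concave density along rays go back to Ball (1988), and the level sets of $G$ are close relatives of his.

Section 2 states the results. Section 3 checks their conditions in examples, compares simplicial with half-space depth, and shows that exact convexity fails in the plane. All lemmas and theorems are proved in the Appendix.

## 2. Preliminaries and main results

Throughout, $p\ge2$, and the distribution $F$ satisfies the following condition.

(F) $F$ has a log-concave density $f$ on $R^p$ with $f(-x)=f(x)$.

We take $f$ upper semicontinuous. Let $X,X_0,X_1,\dots$ be independent with law $F$, and write

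$$D(x)=P\{x\in\operatorname{conv}(X_0,\dots,X_p)\},\qquad O_c=\{D\ge c\},\qquad L_c=\{G\ge c\}.$$

By Liu (1990), $D$ is continuous and is nonincreasing along rays from the origin. For $0<\alpha<1$, the depth region of content $\alpha$ is $S^*(\alpha)=O_{c_\alpha}$, where $c_\alpha=\max\{c:F(O_c)\ge\alpha\}$. Since $D>0$ in the interior of the support, $c_\alpha>0$.

Both $D$ and $G$ are invariant under nonsingular linear changes of coordinates, so we assume $\Sigma=I$ in the lemmas and their applications. The letter $C$ denotes positive absolute constants that may change from line to line.

**LEMMA 1.** *For each $c>0$, the set $L_c$ is convex and symmetric, and $\operatorname{vol}L_c\le 1/(c\sqrt{p!})$. Moreover, $G(x/s)\ge s^pG(x)$ for $s\ge1$.*

Let $\lambda=(\lambda_1,\dots,\lambda_p)$ be uniform on the set of probability vectors and independent of the observations. Put $\bar X=\sum_{i=1}^p\lambda_iX_i$.

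**LEMMA 2.** *There is an absolute constant $C_1$ with the following property. Let $\mathcal A$ be an event determined by $(\lambda,X_1,\dots,X_p)$ that is unchanged when all the $X_i$ change sign, and suppose $P(\mathcal A^c)\le\exp(-C_1\log^2p)$. Suppose that on $\mathcal A$,*

$$f\big((1+T)x-T\bar X\big)\ge h\qquad\text{for all }0\le T\le t,$$

*where $x$, $h$ and $t$ are nonrandom. Then $D(x)\ge \exp(-C_1\log^2p)\,t^ph/\sqrt{p!}$.*

Our main result needs no assumption beyond (F). Put $c^*=e^pf(0)(\det\Sigma/p!)^{1/2}$.

**THEOREM 1.** *There are absolute constants $C$ and $p_0$ such that the following holds with $\varepsilon=Cp^{-1/22}$. If $p\ge p_0$ and* (F) *holds, then for all $0<c\le c^*$,*

$$(1+\varepsilon)^{-1}L_c\subset O_c,\qquad (\operatorname{vol}O_c)^{1/p}\le(1+\varepsilon)(\operatorname{vol}L_c)^{1/p}.\tag{2.1}$$

*Furthermore, $F(O_{c^*})\le2^{-p}$, so* (2.1) *applies to $S^*(\alpha)$ for every $\alpha\in(2^{-p},1)$.*

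Now replace the quadratic form of the elliptic model by an arbitrary norm $\|\cdot\|$ with unit ball $K$:

$$f(x)=g(\|x\|),\qquad g\text{ nonincreasing and log-concave on }[0,\infty).\tag{2.2}$$

Then $R=\|X\|$ and $U=X/R$ are independent, and the law of $U$ depends only on $K$. We rescale the norm so that $ER=1$. The model region $S_\alpha$ is the dilate of $K$ with probability $\alpha$. It has the least volume among all sets of probability at least $\alpha$.

**COROLLARY 1.** *For fixed $\alpha\in(0,1)$ and $p\to\infty$, uniformly over all models* (2.2),

$$\{1-O(p^{-1/22})\}S_\alpha\subset S^*(\alpha),\qquad \Big(\frac{\operatorname{vol}S^*(\alpha)}{\operatorname{vol}S_\alpha}\Big)^{1/p}=1+O(p^{-1/22}).$$

The standard deviation of $R$ is at most $p^{-1/2}$, so Corollary 1 is too coarse to distinguish one value of $\alpha$ from another. For that purpose we impose conditions on the norm. Let $\nu(u)$ be its gradient at $u$, which exists almost everywhere, and let $\sigma^2(u)=E\langle\nu(u),U\rangle^2$. For an ellipsoid, $\sigma^2\equiv1/p$. The following conditions involve a number $\delta\ge1/p$.

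(K1) $P\{\langle v,U\rangle>1/200\}\le e^{-1/\delta}$ for every $v$ of dual norm at most one.

(K2) $E\exp\{10^6p\,\sigma^2(U)\}\le p^{\delta p}$.

Both are linearly invariant, and the numerical constants are chosen only for convenience. They enter through the next two lemmas.

**LEMMA 3.** *For any norm, any $w\in R^p$ and any integer $m\ge1$, with $n=m+p$,*

$$E\|U+w\|^m\le3\sqrt n\,E\exp\{n\langle\nu(U),w\rangle\}.$$

**LEMMA 4.** *Assume* (2.2) *and* (K1). *Let $b=1/(200\delta)$, and let $\xi$ be a standard exponential variable independent of $X$. Then for $0\le\theta\le40$,*

$$E\big[\exp\{\theta\xi\langle\nu(u),X\rangle\};\ \xi\le b\big]\le\exp\{10^6\sigma^2(u)\}.$$

Under (2.2), write $G(r)$ for the value of $G$ on $\{\|x\|=r\}$. For $\|u\|=1$, the depth contour at that level has radius

$$\rho_r(u)=\sup\{s\ge0:D(su)\ge G(r)\}.$$

**THEOREM 2.** *There is an absolute constant $C_2$ with the following property. Assume* (2.2), (K1) *and* (K2), *and suppose that $\varepsilon=C_2\,\delta\log^2p\le1/2$. Then for every $r\ge1/2$ with $G(r)>0$,*

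$$P\{|\rho_r(U)/r-1|>\varepsilon\}\le2/p,\qquad \operatorname{vol}O_{G(r)}\le(1+\varepsilon)^p\operatorname{vol}(rK).\tag{2.3}$$

*Consequently, with $\omega=2/p+\sup_{r>0}P\{|R/r-1|\le\varepsilon\}$,*

$$\sup_{0<\alpha<1}F\big(S^*(\alpha)\,\triangle\,S_\alpha\big)\le6\omega.\tag{2.4}$$

REMARK 1. Let $g(r)$ be proportional to $\exp(-ar^s)$, with $s\ge1$ fixed. Then $aR^s$ is a gamma variable with shape $p/s$, so the density of $\log R$ is $O(\sqrt p)$. The bound in (2.4) is then $O(\delta\sqrt p\log^2p)$.

REMARK 2. The upper bound in (2.1) concerns volume radius. We do not claim that $O_c\subset(1+\varepsilon)L_c$, or that the ratio of the volumes themselves tends to one. We have not optimized the exponent $1/22$. We do not know whether the left side of (2.4) tends to zero for every norm when $g$ is as in Remark 1.

REMARK 3. These are statements about population contours. Sample simplicial depth is uniformly consistent [Dümbgen (1992)], so for fixed $p$ and $c'<c<c''$, the sample region at level $c$ eventually lies between $O_{c''}$ and $O_{c'}$ almost surely. Thus the theorems describe sample contours when the sample size grows first. The depths involved are extremely small, and no claim is made for samples of moderate size.

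## 3. Applications and examples

EXAMPLE 3.1 (Uniformly convex norms). Suppose that for fixed $\kappa>0$ and $q\ge2$,

$$\|(x+y)/2\|\le1-\kappa\|x-y\|^q,\qquad x,y\in K.$$

We use the argument of Arias-de-Reyna, Ball and Villa (1998). Let $v$ have dual norm at most one, and let $A=\{x\in K:\langle v,x\rangle>t/2\}$. For $x,y\in A$ we have $\|x+y\|>t$, so $(A-A)/2\subset(1-\kappa t^q)K$. The Brunn–Minkowski inequality gives $\operatorname{vol}A\le e^{-\kappa pt^q}\operatorname{vol}K$.

A uniform point of $K$ is $U$ times an independent factor that exceeds $1/2$ with probability at least $1/2$. Hence

$$P\{\langle v,U\rangle>t\}\le2e^{-\kappa pt^q}.\tag{3.1}$$

It follows that $\sigma^2=O(p^{-2/q})$ uniformly, and (K1) and (K2) hold with $\delta=O(p^{-2/q})$. For the generators of Remark 1, the bound (2.4) tends to zero whenever $q<4$. This includes all $p$-dimensional subspaces of $L_s$ and of the Schatten class of order $s$, for fixed $1<s<4$, where one may take $q=\max(s,2)$ [Ball, Carlen and Lieb (1994)].

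EXAMPLE 3.2 ($\ell_q$-symmetric models). For the $\ell_q$ norm with any fixed $1\le q<\infty$, conditions (K1) and (K2) hold with $\delta=O(1/p)$. For $1<q\le2$, this follows from Example 3.1.

For $q=1$, a vector of independent Laplace variables is $U$ times an independent gamma variable with mean $p$. Jensen's inequality gives $E\exp\{sp\langle v,U\rangle\}\le(1-s^2)^{-p}$ for $0<s<1$ and $\max|v_j|\le1$. Taking $s=t/4$ gives (3.1) with exponent 2 and $\kappa=1/8$.

For $q>2$, condition (K1) follows from (3.1). Since $EU_1^2\le p^{-2/q}$,

$$p\,\sigma^2(u)\le p^{1-2/q}\sum_j|u_j|^{2q-2}\le\big(p\max_j|u_j|^q\big)^{1-2/q}.$$

The product of $|U_1|^q$ with an independent gamma variable of shape $p/q$ is gamma of shape $1/q$. Jensen's inequality therefore gives $E\exp\{p|U_1|^q/(2q)\}\le2$. Also, $10^6y^{1-2/q}-y/(2q)$ is bounded above for $y\ge0$. Hence the expectation in (K2) is $O(p)$.

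In these models simplicial depth behaves quite differently from its two best known competitors.

**THEOREM 3.** *Fix $q\in[1,\infty)$ and $\alpha\in(0,1)$. Let $f(x)$ be proportional to $\exp(-\sum_j|x_j|^q)$, and let $p\to\infty$. Then*

$$F\big(S^*(\alpha)\triangle S_\alpha\big)=O(p^{-1/2}\log^2p),\qquad \{\operatorname{vol}S^*(\alpha)/\operatorname{vol}S_\alpha\}^{1/p}\to1.$$

*If $q\ne2$ and $T(\alpha)$ is the region of content $\alpha$ for half-space depth or for Mahalanobis depth, then*

$$\liminf F\big(T(\alpha)\triangle S_\alpha\big)>0,\qquad \liminf\{\operatorname{vol}T(\alpha)/\operatorname{vol}S_\alpha\}^{1/p}>1.$$

EXAMPLE 3.3 (Failure of exact convexity). Let $p=2$ and $f(x)=\frac14e^{-|x_1|-|x_2|}$. Put $x=rv$, where $v=(s,1-s)$ with $0<s<1$ fixed, and let $r\to\infty$.

A triangle that covers $x$ has a vertex of $\ell_1$ norm at least $r$. The probability that, in addition, a second vertex has norm above $\sqrt r$ is $o(e^{-r}/r)$. Up to this error, $D(x)$ is three times the expectation in (A.2) below, restricted to $\|X_1\|,\|X_2\|\le\sqrt r$.

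Substitute $t_i=\tau_i/r$. The density in (A.2), divided by $f(x)$, tends to $e^{-\tau_1-\tau_2}$ and is at most $e^{-(\tau_1+\tau_2)/2}$ for $r\ge4$. Dominated convergence gives

$$D(rv)\sim\tfrac34\,r^{-1}e^{-r}\,E|sY_2-(1-s)Y_1|,$$

where $Y_1,Y_2$ are the coordinates of $X_1-X_2$. The expectation tends to $E|Y_1|$ as $s\to0$, and it is strictly smaller at $s=1/2$.

Thus, for small $s$ and large $r$, the points $r(s,1-s)$ and $r(1-s,s)$ are both deeper than their midpoint. Under (F), population regions need not be exactly convex, so an approximate statement such as (2.1) cannot be replaced by convexity in every dimension.

## APPENDIX

**Proofs.** We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $\|\cdot\|_L$ for the norm of a symmetric convex body $L$, and $\Gamma$ for a standard normal vector. A centered law with identity covariance is called isotropic. Linear images and convolutions of log-concave laws are log-concave. We use the following known results.

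(T1) [Borell (1973, 1974)]. If $h$ is log-concave and integrable on $[0,\infty)$, the sequence $\int s^jh(s)\,ds/j!$, $j\ge0$, is log-concave. If $Y$ is a log-concave vector, then $P\{\|Y\|>tE\|Y\|\}\le Ce^{-t/C}$ for any norm.

(T2) [Klartag (2023)]. If $Y$ is isotropic and log-concave in $R^k$, then $\operatorname{Var}|Y|\le C\log(k+1)$, and its density is at most $\{C\log(k+1)\}^{k/2}$.

(T3) [Giannopoulos and Milman (2014)]. Let $L\supset aB$ be a symmetric convex body in $R^p$, and let $v_k$ be the least volume radius of its $k$-dimensional orthogonal projections. Then

$$E\|\Gamma\|_L\le C\sum_{k=1}^p\frac1{\sqrt k}\min\Big\{\frac1a,\ \frac{p\log(e+p/k)}{k\,v_k}\Big\}.$$

(T4) [Pajor and Tomczak-Jaegermann (1986)]. For $s>0$, the ball $B$ is covered by at most $\exp\{C(E\|\Gamma\|_L/s)^2\}$ translates of $sL$.

(T5) [Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2010)]. A $p\times p$ matrix with i.i.d. isotropic log-concave columns has expected operator norm at most $C\sqrt p$.

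By (T1), a real symmetric log-concave variable $Y$ satisfies $EY^{2j}\le(2j)!\,(EY^2/2)^j$. In particular $EY^4\le6(EY^2)^2$, and $Ee^Y\le2$ if $EY^2=1$.

Put $\hat X_i=(1,X_i)\in R^{p+1}$. For $J\subset\{0,\dots,p\}$, let $\Lambda_J$ be the volume of the parallelepiped spanned by the $\hat X_i$, $i\in J$, with $\Lambda_\emptyset=1$. Write $\Lambda$ when $J$ is the full set, so the random simplex has volume $\Lambda/p!$. Since $\hat X_i$ has identity second moment matrix, Gram–Schmidt orthogonalization gives

$$E\Lambda_J^2\le(p+1)!,\qquad \Lambda\le\Lambda_J\prod_{i\notin J}|\hat X_i|.\tag{A.1}$$

Finally, let $V=\log\{f(0)/f\}$. This is a nonnegative convex function with $V(0)=0$. For a level $c$, define $N$ by $c\sqrt{p!}=f(0)e^{-N}$.

PROOF OF LEMMA 1. For $x\ne0$ the supremum in (1.1) is attained. Putting $a=1/(1+t)$, we see that $x\in L_c$ if and only if, for some $a\in(0,1)$,

$$aV(x/a)+pa\log\{a/(1-a)\}-aN\le0.$$

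The left side is jointly convex in $(x,a)$, so $L_c$ is a projection of a convex set.

Next, $t^pf((1+t)x)\le p\int_0^\infty T^{p-1}f(Tx)\,dT$. Hence the $p$th power of the radial function of $L_c$ in a unit direction $\theta$ is at most $p\int_0^\infty s^{p-1}f(s\theta)\,ds/(c\sqrt{p!})$. Integration in polar coordinates gives the volume bound.

For the last assertion, define $t'$ by $1+t'=s(1+t)$, and note that $t'\ge st$. □

PROOF OF LEMMA 2. Apart from a null event, the simplex covers $x$ exactly when $X_0=x+\sum_{i=1}^pt_i(x-X_i)$ with all $t_i\ge0$. With $\Delta(x)=|\det(x-X_1,\dots,x-X_p)|$, this gives

$$\begin{aligned}D(x)&=E\Big[\Delta(x)\int_{[0,\infty)^p}f\Big(x+\sum t_i(x-X_i)\Big)dt_1\cdots dt_p\Big]\\&=\int_0^\infty\frac{T^{p-1}}{(p-1)!}\,E\big[\Delta(x)f\big((1+T)x-T\bar X\big)\big]\,dT.\end{aligned}\tag{A.2}$$

Thus $D(x)\ge(t^ph/p!)\,E[\Delta(x);\mathcal A]$. The determinant is affine in its argument, so $z\mapsto E[\Delta(z);\mathcal A]$ is convex. It is even by the symmetry of $\mathcal A$, and so it is smallest at zero. Since $E\Delta(0)^2=p!$,

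$$E[\Delta(x);\mathcal A]\ge E\Delta(0)-\{p!\,P(\mathcal A^c)\}^{1/2}.$$

Now $\Delta(0)$ is the product of the distances from each $X_i$ to the span of its predecessors. Conditionally on the predecessors, these are the lengths of isotropic log-concave vectors $Y$ of dimensions $k=p,\dots,1$. By (T1) and (T2),

$$(E|Y|)^2\ge k\max\{1/C,\ 1-Ck^{-1}\log(k+1)\}.$$

Therefore $E\Delta(0)\ge\sqrt{p!}\exp(-C\log^2p)$, and the lemma follows for large $C_1$. □

PROOF OF THEOREM 1. Let $\eta=p^{-1/22}$, and take $p$ large.

*Step 1: a reference body.* Since $V(sx)\le sV(x)$ for $0<s<1$,

$$E\exp\{(1-s)V(X)\}\le s^{-p}.\tag{A.3}$$

Let $Q=\{V\le2p\}$. Taking $s=1/2$ gives $F(Q)\ge1/2$. The one-dimensional marginal densities of $F$ are at most one, so $Q\supset B/4$.

Every $k$-dimensional projection of $Q$ has marginal probability at least $1/2$. By (T2), its volume radius is at least $C^{-1}(k/\log p)^{1/2}$. Splitting the sum in (T3) at $k=p^{2/3}$, we obtain

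$$E\|\Gamma\|_Q\le Cp^{1/3}\log^2p.\tag{A.4}$$

Taking $t=e^3$ in (1.1) shows that

$$Q/22\subset L_c\qquad\text{for }c\le c^*.\tag{A.5}$$

*Step 2: the inclusion.* Let $M$ be the matrix with columns $X_1,\dots,X_p$. By symmetry we may attach independent random signs to the $X_i$. The contraction principle, followed by (T5) and (A.4), gives

$$E(\|\bar X\|_Q\mid\lambda)\le C\max_i\lambda_i\,E\|M\Gamma\|_Q\le C\max_i\lambda_i\ p^{5/6}\log^2p.$$

Also $P\{\max\lambda_i>s\}\le p(1-s)^{p-1}$. Take $s=p^{-1}\log^3p$, and apply (T1) conditionally on $\lambda$. It follows that $\|\bar X\|_Q\le Cp^{-1/6}\log^8p$ except with probability at most $\exp(-C^{-1}\log^3p)$. Hence the event $\mathcal A=\{\|\bar X\|_Q\le\eta/44\}$ may be used in Lemma 2.

Suppose that $\|x\|_Q\ge1/44$ and $G(x)>0$. Let $t$ attain the supremum in (1.1), and put $y=(1+t)x$. We claim that $1+t\le44$. This is clear if $y\in Q$. If $y\notin Q$, then $f(y/2)\ge\{f(0)f(y)\}^{1/2}>e^pf(y)$. For $t\ge4$ we have $(t-1)/2\ge t/e$, so $(t-1)/2$ would give a larger value in (1.1). This proves the claim.

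For $0\le T\le(1-\eta)t$, write

$$(1+T)x-T\bar X=ay+a'w,\qquad a=\frac{1+T}{1+t},\quad a'=\frac{\eta t}{1+t},\quad w=-\frac{T\bar X}{a'}.$$

Here $a+a'\le1$, and $w\in Q$ on $\mathcal A$. By convexity, $V(ay+a'w)\le V(y)+2\eta p$. Lemma 2 now yields

$$D(x)\ge e^{-4\eta p}G(x)\qquad\text{whenever }\|x\|_Q\ge1/44.\tag{A.6}$$

Let $x$ be a boundary point of $(1+5\eta)^{-1}L_c$. Then $\|x\|_Q\ge1/44$ by (A.5), and $G(x)\ge(1+5\eta)^pc$ by Lemma 1. Thus $D(x)\ge c$. Monotonicity along rays gives $(1+5\eta)^{-1}L_c\subset O_c$.

*Step 3: the volume bound when $N\ge\eta^{-1}p\log p$.* A simplex covering $x$ has a vertex at which $V$ is at least $V(x)$. By (A.3),

$$D(x)\le(p+1)\eta^{-p}e^{-(1-\eta)V(x)}.$$

The normal law has maximal entropy among isotropic laws, so $f(0)\ge(2\pi e)^{-p/2}$. Hence $x\in O_c$ implies $(1-\eta)V(x)\le N+p\log p\le(1+\eta)N$.

On the other hand, taking $t=\eta$ in (1.1) shows that $\{V\le(1-\eta)N\}\subset(1+\eta)L_c$. The convexity of $V$ then gives $O_c\subset(1+C\eta)L_c$.

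*Step 4: the volume bound when $N<\eta^{-1}p\log p$.* Put

$$L=L_c,\qquad k=\lceil\eta p/\log p\rceil,\qquad\tau=\eta^{-2}\log^3p,\qquad A=(1+\eta)L+\tau B.$$

By (T4), (A.4) and (A.5), the ball $\tau B$ is covered by at most $\exp(C\eta^{-6}p^{2/3}\log^{10}p)\le e^{\eta p}$ translates of $\eta L$. Therefore $\operatorname{vol}A\le e^{3\eta p}\operatorname{vol}L$. It remains to prove that

$$\int_{A^c}D(x)\,dx\le e^{C\eta p}\,c\operatorname{vol}L,\tag{A.7}$$

for then $\operatorname{vol}(O_c\setminus A)\le e^{C\eta p}\operatorname{vol}L$.

Let $(\mu_0,\dots,\mu_p)$ be a uniform probability vector independent of the observations. The left side of (A.7) equals

$$\frac1{p!}\,E\Big[\Lambda;\ \sum\mu_iX_i\notin A\Big].\tag{A.8}$$

Let $I$ index the $k$ largest weights, and let $\mu_I$ be their sum. Let $J$ be the complement of $I$, and put $W=\sum_{i\in J}\mu_iX_i$.

Since $k\mu_i\le1$ for $i\in J$, Jensen's inequality gives $Ee^{k\langle\theta,W\rangle}\le2^k$ for every unit vector $\theta$. Consider the event $\mathcal B=\{|W|>\tau\text{ or }\max_i|X_i|>p^3\}$. A $1/2$-net of the sphere with at most $5^p$ points gives

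$$P(\mathcal B)\le5^p\{2^ke^{-k\tau/2}+2(p+1)e^{-p^3/2}\}\le\exp\{-p\log^2p/(3\eta)\}.$$

By (A.5) and $f(0)\operatorname{vol}Q\ge1/2$, we have $c\operatorname{vol}L\ge\frac12\,22^{-p}e^{-N}/\sqrt{p!}$. By (A.1) and the Cauchy–Schwarz inequality, $\mathcal B$ therefore contributes at most $c\operatorname{vol}L$ to (A.8).

Outside $\mathcal B$, the relation $\sum\mu_iX_i\notin A$ forces $\|\sum_{i\in I}\mu_iX_i\|_L>1+\eta$. Hence $\mu_I\|X_i\|_L>1+\eta$ for some $i\in I$. Also $\Lambda\le(2p^3)^k\Lambda_J$ outside $\mathcal B$. Given the weights, $\Lambda_J$ is independent of the $X_i$ with $i\in I$. The remaining contribution to (A.8) is thus at most

$$k(2p^3)^k\frac{\sqrt{(p+1)!}}{p!}\int_{|x|\le p^3,\ \|x\|_L>1+\eta}P\{\mu_I>1/\|x\|_L\}\,f(x)\,dx.\tag{A.9}$$

Write $a=\|x\|_L$, so that $1+\eta<a\le88p^3$ in this integral. The sum of $k$ specified weights has the beta law with parameters $k$ and $p+1-k$. It exceeds $1-s$ with probability at most $\binom p{k-1}s^{p+1-k}$. Hence

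$$P\{\mu_I>1/a\}\le(p+1)^{2k}(1-1/a)^{p-k}\le(p+1)^{2k}(2/\eta)^k(1-1/a)^p.$$

For $1<a'<a$, the point $x/a'$ lies outside $L$. Taking $t=a'-1$ in (1.1) and letting $a'\uparrow a$, we get

$$(a-1)^pf(x)\le c\sqrt{p!}.$$

Finally, the integral of $\|x\|_L^{-p}$ over $\{1<\|x\|_L\le88p^3\}$ is $p\log(88p^3)\operatorname{vol}L$. So (A.9) is at most $p^{Ck}c\operatorname{vol}L$. This proves (A.7), and with it (2.1).

For the last assertion, Lemma 1 gives $F(O_{c^*})\le f(0)\operatorname{vol}O_{c^*}\le(1+\varepsilon)^pe^{-p}\le2^{-p}$. □

We next record three facts about the model (2.2) with $ER=1$ and $\Sigma=I$. The density of $R$ is $p\operatorname{vol}(K)s^{p-1}g(s)$, so (T1) gives

$$ER^{j+1}\le(1+j/p)ER^j,\qquad\operatorname{Var}R\le1/p,\qquad Ee^{sR}\le(1-s/p)^{-p}\le e^{2s}\quad(0\le s\le p/2).\tag{A.10}$$

Second, $K\subset2pB$. Indeed, let $z\in K\setminus\{0\}$, $\theta=z/|z|$ and $K^+=\{x\in K:\langle\theta,x\rangle\ge0\}$. The set $(1-1/p)K^++z/p$ and its reflection occupy at least a quarter of $K$, and $|\langle\theta,x\rangle|\ge|z|/p$ on them. Thus $|z|^2/(4p^2)\le E\langle\theta,U\rangle^2\le1$.

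Third, a star-shaped set with radius $\rho(u)$ in the direction $u\in\partial K$ has volume $\operatorname{vol}(K)E\rho(U)^p$.

PROOF OF COROLLARY 1. For large $p$ we have $c_\alpha<c^*$. Write $L_{c_\alpha}=rK$ and $S_\alpha=r_\alpha K$. By (A.10), $r_\alpha=1+O(p^{-1/2})$.

By (2.1) and Markov's inequality, the radius of $S^*(\alpha)$ in the direction $U$ exceeds $(1+2\varepsilon)r$ with probability $o(1)$. Hence $\alpha\le P\{R\le(1+2\varepsilon)r\}+o(1)$, which gives $r\ge1-O(\varepsilon)$.

For $c\in(c_\alpha,c^*]$, we have $F(O_c)<\alpha$. By (2.1) and Lemma 1, $O_c$ contains $(1+\varepsilon)^{-1}(c_\alpha/c)^{1/p}rK$. Letting $c\downarrow c_\alpha$ gives $r\le(1+\varepsilon)r_\alpha$. So $r/r_\alpha=1+O(\varepsilon)$, and (2.1) completes the proof. □

PROOF OF LEMMA 3. Let $Z$ have density $e^{-\|z\|}/(p!\operatorname{vol}K)$. Then $Z$ is $U$ times an independent gamma variable of shape $p$. By a shift of the variable of integration and the inequality $\|z-w\|\ge\|z\|-\langle\nu(z),w\rangle$,

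$$E\|Z+w\|^m\le\frac{(n-1)!}{(p-1)!}\,Ee^{\langle\nu(U),w\rangle}.$$

The function $s\mapsto E\|sU+w\|^m$ is convex and even, hence nondecreasing for $s\ge0$. Also $P\{\|Z\|\ge n\}\ge n^{p-1}e^{-n}/(p-1)!$. Therefore

$$E\|nU+w\|^m\le n!\,e^nn^{-p}\,Ee^{\langle\nu(U),w\rangle}.$$

Replace $w$ by $nw$, and use $n!\le e\sqrt n\,(n/e)^n$. □

PROOF OF LEMMA 4. The variable $Y=\langle\nu(u),X\rangle=R\langle\nu(u),U\rangle$ is symmetric and log-concave, and $EY^2\le2\sigma^2(u)$. Let $s=\theta t$ with $0\le t\le b$, so that $s\le1/(5\delta)\le p/5$. By (K1) and (A.10),

$$Ee^{2s|Y|}\le Ee^{sR/100}+2e^{-1/\delta}Ee^{2sR}\le3e^{s/50}.$$

Using symmetry and then the Cauchy–Schwarz inequality,

$$Ee^{sY}\le1+\tfrac12s^2E(Y^2e^{s|Y|})\le1+5s^2\sigma^2(u)e^{s/100}\le1+8000\,t^2e^{t/2}\sigma^2(u).$$

Multiplying by $e^{-t}$ and integrating over $[0,b]$ gives at most $1+128000\,\sigma^2(u)$. □

PROOF OF THEOREM 2. We take $C_2$ large. The hypothesis then makes $p$ large, and makes each of $p$, $b$ and $\varepsilon p$ at least a large multiple of $\log^2p$. Let $\xi_0,\dots,\xi_p$ be independent standard exponential variables. Below, $U$ is independent of these and of $X_0,\dots,X_p$.

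*Step 1: the lower bound.* Realize $\lambda_i$ as $\xi_i/\sum_{j=1}^p\xi_j$, and put $W_0=\sum_{i=1}^p\xi_iX_i$. If $\sum_{j=1}^p\xi_j\ge p/2$, convexity gives

$$\|U+4\bar X\|\le\max(1,\|U+8W_0/p\|).$$

Apply Lemma 3 with $m=p$, Lemma 4 with $\theta=16$, and (K2). We obtain

$$P\{\|U+4\bar X\|>1+\varepsilon/2\}\le e^{-p/8}+pe^{-b}+3\sqrt{2p}\ p^{\delta p}(1+\varepsilon/2)^{-p}.$$

The right side is at most $(2p)^{-1}\exp(-C_1\log^2p)$. By Markov's inequality, for all $u$ outside a set of probability $1/p$, Lemma 2 may be used with the event

$$\mathcal A_u=\{\|u+4\bar X\|\le1+\varepsilon/2,\ \ \|u-4\bar X\|\le1+\varepsilon/2\}.$$

Let $s=(1-\varepsilon)r\ge1/4$. On $\mathcal A_u$, for all $T\ge0$,

$$\|(1+T)su-T\bar X\|\le(1+T)s(1+\varepsilon/2)\le(1+T)(1-\varepsilon/2)r.$$

Apply Lemma 2 for each $t$, take the supremum, and use Lemma 1. This gives

$$D(su)\ge\exp(-C_1\log^2p)(1-\varepsilon/2)^{-p}G(r)\ge G(r).$$

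Thus $P\{\rho_r(U)<(1-\varepsilon)r\}\le1/p$.

*Step 2: a moment bound.* Let $m\ge p/6$ be an integer. Put $n=m+p$ and $\gamma=4b^{-1}\log p$, so that $1/p\le\gamma\le1/2$. We show that

$$\int\|x\|^mD(x)\,dx\le Cn^2\sqrt{p!}\ p^{\delta p}(1-\gamma)^{-m}\,\frac{m!\,ER^m}{n!}.\tag{A.11}$$

In barycentric coordinates, the left side is $E[\Lambda\|\sum_{i=0}^p\xi_iX_i\|^m]/n!$. Split this expectation according to the set $I=\{i:\xi_i>b\}$. Let $k$ be its size and $J$ its complement, and put

$$S=\sum_{i\in I}\xi_i,\qquad W=\sum_{i\in J}\xi_iX_i,\qquad a=m/e,\qquad H(w)=E\|U+w/a\|^m.$$

The functions $s\mapsto E\|sU+w\|^m$ and $s\mapsto E\|U+sw\|^m$ are convex and even. Hence

$$E\|sU+w\|^m\le(s^m+a^m)H(w),\qquad s\ge0.$$

If $k\ge1$, convexity also gives

$$\Big\|\sum_{i=0}^p\xi_iX_i\Big\|^m\le\sum_{i\in I}\frac{\xi_i}S\,\|SX_i+W\|^m.$$

By (A.1) and $K\subset2pB$, we have $\Lambda\le\Lambda_J\prod_{i\in I}(1+2p\|X_i\|)$. By (A.10), $E[(1+2pR)R^m]\le3nER^m$, and $ER^m\ge1$. So the expectation of $\Lambda\|\sum\xi_iX_i\|^m$ over the $X_i$ with $i\in I$ is at most

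$$n(3p)^k\,ER^m\,(S^m+a^m)\,\Lambda_JH(W).\tag{A.12}$$

This also holds for $k=0$.

The factors $S^m+a^m$ and $\Lambda_JH(W)$ involve disjoint sets of variables. For the first, use $S^me^{-S}\le a^m(1-\gamma)^{-m}e^{-\gamma S}$ to get

$$E[S^m+a^m;\ \xi_i>b,\ i\in I]\le2a^m(1-\gamma)^{-m}(e^{-\gamma b}/\gamma)^k\le2\,m!\,(1-\gamma)^{-m}p^{-3k}.$$

For the second, bound $H$ by Lemma 3. Then, for fixed $U$, apply the Cauchy–Schwarz inequality, (A.1), and Lemma 4 with $\theta=2n/a\le14e<40$. Together with (K2), this gives

$$E[\Lambda_JH(W);\ \xi_i\le b,\ i\in J]\le3\sqrt n\,\sqrt{(p+1)!}\ p^{\delta p}.$$

Insert both bounds in (A.12) and sum over $I$. Since $\sum_I(3p^{-2})^{|I|}=(1+3p^{-2})^{p+1}\le2$, we obtain (A.11).

*Step 3: the choice of $m$.* Let $t$ attain the supremum defining $G(r)$. Put $y=(1+t)r$ and $\beta=p/(tr)$. As $y$ maximizes $p\log(s-r)+\log g(s)$, the number $-\beta$ is a supergradient of $\log g$ at $y$. Hence

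$$g(s)\le g(y)e^{-\beta(s-y)},\qquad s\ge0.$$

Also, the slope of $\log g$ is at least $-\beta$ on $[0,y]$. The density of $R$ is therefore nondecreasing on $[0,(p-1)/\beta]$, and so $1=ER\ge(p-1)/(2\beta)$. It follows that $m=\lfloor\beta r\rfloor\ge p/6$.

With this $m$, use $\beta y=p+\beta r$ and Stirling's bound to get

$$\frac{m!\,ER^m}{n!}\le\operatorname{vol}(K)\,g(y)\,(e^p\beta^{-p})\,(m!\,e^{\beta r}\beta^{-m})\le e^3n\operatorname{vol}(K)\,r^n\frac{G(r)}{\sqrt{p!}}.$$

The left side of (A.11) is at least

$$G(r)\int_{O_{G(r)}}\|x\|^m\,dx=G(r)\,\frac pn\operatorname{vol}(K)\,E\rho_r(U)^n.$$

Combining the last two displays with (A.11),

$$\{E\rho_r(U)^n\}^{1/n}\le r\,(Cn^4p^{\delta p})^{1/n}(1-\gamma)^{-1}\le(1+\varepsilon/4)\,r.$$

Since $n\ge p$, this gives the volume bound in (2.3). Markov's inequality gives $P\{\rho_r(U)>(1+\varepsilon)r\}\le e^{-\varepsilon p/2}\le1/p$, which completes (2.3).

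*Step 4: probability content.* By (2.3) and the independence of $R$ and $U$,

$$F(O_{G(r)}\triangle\, rK)\le\omega\qquad\text{if }r\ge1/2\text{ and }G(r)>0.$$

The function $G(r)^{1/p}$ is finite and convex in $1/r$. So $G$ is continuous. It tends to zero at infinity and is strictly decreasing where it is positive.

If $c_\alpha<G(1/2)$, write $c_\alpha=G(r)$ with $r>1/2$. Then $F(rK)\ge\alpha-\omega$, while $F(r'K)<\alpha+\omega$ for $1/2\le r'<r$. Thus $|F(rK)-\alpha|\le\omega$, and $F(S^*(\alpha)\triangle S_\alpha)\le2\omega$.

If $c_\alpha\ge G(1/2)$, both $S^*(\alpha)$ and $S_\alpha$ have probability at most $F(O_{G(1/2)})$. By (A.10), this is at most $\omega+4/p\le3\omega$. This proves (2.4). □

PROOF OF THEOREM 3. The statements about $S^*(\alpha)$ follow from Corollary 1, Theorem 2, Remark 1 and Example 3.2.

Let $Z$ be one coordinate of $X$, and let $\varphi(z)=\sup_s\{sz-\log Ee^{sZ}\}$ be its Cramér transform. Write $D_H$ for half-space depth. Then

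$$\sum_j\varphi(x_j)\le\log\frac1{D_H(x)}\le\frac{\sum_j\varphi(x_j)+\log p}{1-1/p}.\tag{A.13}$$

The first inequality is Chernoff's bound. The second is essentially due to Brazitikos and Chasapis (2024), and we include the short argument. For a unit vector $v$, the function $h(s)=P\{\langle v,X-x\rangle\ge s\}$ is log-concave. Thus $h(s)\le\min\{1,h(0)e^{-\beta s}\}$ for some $\beta>0$. Integration gives

$$E\exp\{(1-1/p)\beta\langle v,X-x\rangle\}\le p\,h(0)^{1-1/p}.$$

The left side is at least $\exp\{-\sum\varphi(x_j)\}$. Minimizing over $v$ proves (A.13).

For Mahalanobis depth, put $\varphi(z)=z^2$ instead. In both cases $E\varphi(Z)^2<\infty$; in the first case this follows from $\varphi(z)\le-\log P\{Z\ge|z|\}$. In both cases $\varphi(z)/z^2$ has a positive finite limit at zero. So for $q\ne2$, the functions $1$, $|z|^q$ and $\varphi(z)$ are linearly independent.

Let $z_\alpha$ be the standard normal quantile. By (A.13) and the central limit theorem, $T(\alpha)$ lies between two sets of the form

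$$\Big\{\sum_j\varphi(x_j)\le pE\varphi(Z)+(z_\alpha+o(1))\{p\operatorname{Var}\varphi(Z)\}^{1/2}\Big\}.$$

The region $S_\alpha$ has the same form with $|z|^q$ in place of $\varphi$. The two standardized sums have a nondegenerate bivariate normal limit. Hence $F(T(\alpha)\triangle S_\alpha)$ has a positive limit.

For the volumes, linear independence provides a bounded function $\psi$ with

$$E\psi(Z)=0,\qquad E[\psi(Z)|Z|^q]>0,\qquad E[\psi(Z)\varphi(Z)]<0.$$

Multiply the density of $Z$ by $1+s\psi$, with $s>0$ small. The new density gives $\varphi$ a smaller mean, and its entropy $h_1$ exceeds the entropy $h_0$ of $Z$. Under its $p$-fold product, $T(\alpha)$ has probability tending to one. The law of large numbers for the log density then gives $\operatorname{vol}T(\alpha)\ge\exp\{p(h_1-o(1))\}$.

On the other hand, $\operatorname{vol}S_\alpha\le1/\min_{S_\alpha}f=\exp\{p(h_0+o(1))\}$. The lower limit of the ratio of volume radii is therefore at least $e^{h_1-h_0}>1$. □
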